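# A Short Convergence Proof for Variational Inference with PCA Variances

Claude

*Autonomous unpublished manuscript*

## Abstract

Double loop algorithms for variational inference in sparse linear models need Gaussian variances, which at large scales must be approximated. Seeger (2010) showed that convergence survives if they are estimated from $L$ principal components, although convexity may not. We give a simpler proof. Once the spectrum of the precision matrix is capped at its $L$-th smallest eigenvalue, the bound which drives the algorithm follows from $\log x\le x-1$. The argument is self-contained, applies to general super-Gaussian potentials, and tolerates tied eigenvalues and vanishing variance estimates.

## 1. Introduction

Bayesian inference in sparse linear models (SLMs) can be scaled to full images by the double loop algorithm of Seeger et al. (2009), extended to super-Gaussian potentials by Nickisch & Seeger (2009). Its outer loop computes Gaussian variances, and its inner loop solves a penalized least squares problem. Since exact variances are out of reach for large models, one wants guarantees which hold with low-rank estimates in their place.

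Theorem 1 of Seeger (2010) is such a guarantee for $L$-PCA estimates. Convergence is meant there as for the exact algorithm (Wipf & Nagarajan, 2008; Seeger & Nickisch, 2011), in the sense of Zangwill (1969): criterion values decrease to a limit, and accumulation points of the iterates are stationary. The proof has three ingredients. Concavity of a truncated log determinant comes from the theorem of Davis (1957) on spectral functions. Its gradient comes from differentiating eigenvalues and eigenvectors, assuming that the $L$ smallest eigenvalues are separated. The rest is delegated to the convergence proof for the exact algorithm.

Classical matrix analysis offers a shortcut. The concavity in question is due to Fan (1953), see also (Moslehian, 2011, Sect. 6). The required upper bound can be obtained from the extremum principles of Fan (1949; 1950) or from Cauchy interlacing, followed by a tangent bound on the logarithm. This route still rests on a min-max or majorization theorem. Our observation is that *the tangent bound on the logarithm suffices by itself*, if it is applied to a matrix with capped spectrum. Cutting a spectrum at one of its eigenvalues is a known device, used for other inequalities by Li & Mathias (1999) and Xi & Zhang (2021). We claim novelty neither for this device nor for the resulting matrix inequality, only for the simplified proof of Seeger's theorem.

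We fix the setting in Section 2. In Section 3, we prove the upper bound, which replaces both Davis' theorem and the eigenvalue calculus. In Section 4, we deduce the theorem, including the steps which Seeger (2010) leaves to earlier work.

## 2. Variational Inference with Super-Gaussian Potentials

We use the setting of Nickisch & Seeger (2009), as laid out in (Seeger & Nickisch, 2011), rescaled to unit noise variance. For $X\in\mathbb R^{m\times n}$, $B\in\mathbb R^{q\times n}$ and $s=Bu$, the posterior is a probability density

$$P(u|y)\propto e^{-\|y-Xu\|^2/2}\prod_{j=1}^q e^{b_js_j+g_j(s_j^2)}.$$

Each $g_j:[0,\infty)\to\mathbb R$ is continuous, convex and strictly decreasing, normalized to $g_j(0)=0$. Log-concavity is not assumed. Let

$$h_j(\gamma_j):=\sup_{x\ge0}\,\bigl(-x/\gamma_j-2g_j(x)\bigr),\qquad h(\gamma):=\sum\nolimits_jh_j(\gamma_j).$$

The $h_j$ are nonnegative and lower semicontinuous. For Laplace potentials $e^{-\tau_j|s_j|}$, we have $h_j(\gamma_j)=\tau_j^2\gamma_j$. With $\Gamma=\operatorname{diag}\gamma$, define

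$$A(\gamma):=X^TX+B^T\Gamma^{-1}B,\qquad R(u,\gamma):=\|y-Xu\|^2+s^T\Gamma^{-1}s-2b^Ts.$$

For $\gamma\succ0$, the matrix $A$ is positive definite, since otherwise $P(u|y)$ would be invariant under translations along a line. If $w=X^Ty+B^Tb$, then $R$ is minimized by $u(\gamma)=A^{-1}w$, with value $r(\gamma)=\|y\|^2-w^TA^{-1}w$. In particular, $\nabla_{\gamma^{-1}}r=(Bu(\gamma))^2$, where powers of vectors are taken componentwise.

The exact variational criterion is $\phi:=\log|A|+r+h$, and the posterior approximation is $Q(u|y;\gamma):=N(u\,|\,u(\gamma),A^{-1})$. By the definition of $h$, the unnormalized posterior dominates $e^{-(R+h)/2}=(2\pi)^{n/2}e^{-\phi/2}Q$. Hence, for a constant $\kappa$ independent of $u$ and $\gamma$,

$$Q(u|y;\gamma)\le\kappa\,e^{\phi(\gamma)/2}P(u|y).\tag{1}$$

### 2.1. The Double Loop Algorithm

Start from any $\gamma^0\succ0$ with $h(\gamma^0)<\infty$, and let $u^0=u(\gamma^0)$. In round $k$, the outer loop computes variances $z^k$ at $\gamma^k$, whose exact values are the diagonal of $BA^{-1}B^T$. The inner loop, taken to be solved exactly as in the works cited, returns

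$$(u^{k+1},\gamma^{k+1})\in\operatorname*{argmin}_{u,\ \gamma\succeq0}\ (z^k)^T\gamma^{-1}+R(u,\gamma)+h(\gamma)+\sum\nolimits_jd_j(\gamma_j,\gamma_j^k).\tag{2}$$

Note that $u^k$ minimizes $R(\cdot,\gamma^k)$ for every $k$. In the basic algorithm, $d_j=0$. For Laplace potentials, this gives $\gamma_j=(z_j+s_j^2)^{1/2}/\tau_j$ and recovers Eq. 3 of Seeger (2010).

If $h_j$ is not convex, one may split off a concave part $h_{\cap,j}$ and replace it by its tangent at $\gamma_j^k$. In this case,

$$d_j(a,\gamma_j)=h_{\cap,j}(\gamma_j)+h_{\cap,j}'(\gamma_j)(a-\gamma_j)-h_{\cap,j}(a).$$

This term is nonnegative, convex in $a$, and zero at $a=\gamma_j$. For positive arguments, it is continuous in $\gamma_j$, and its $a$-derivative vanishes at $a=\gamma_j$.¹

> ¹ A vertical tangent at $0$ means $d_j(a,0)=\infty$ for $a>0$. If $h_{\cap,j}$ has kinks, any supporting line may be used. Slopes stay bounded near a positive accumulation point, so in Section 4.1 we pass to a subsequence along which they converge, and define $d_j(\cdot,\gamma_j^*)$ by the limiting line. The statement about gradients then requires $h_{\cap,j}$ to be differentiable at $\gamma_j^*$ as well.

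## 3. Approximating Variances by PCA

Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $A$, and $\lambda_{n+1}:=\infty$. Fix $1\le L\le n$. Let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_L)$, and let $U\in\mathbb R^{n\times L}$ hold corresponding orthonormal eigenvectors, with ties broken arbitrarily. The $L$-PCA variances $\rho^{(L)}(\gamma)$ are the diagonal of $BU\Lambda^{-1}U^TB^T$, and the modified criterion is

$$\phi_L:=\ell+r+h,\qquad \ell(\gamma):=\log|\Lambda|.$$

### 3.1. Capping the Spectrum

Summing $\log x\le x-1$ over the eigenvalues of a positive definite $G\in\mathbb R^{n\times n}$ gives $\log|G|\le\operatorname{tr}G-n$. This is the bound behind the exact algorithm, and $L$-PCA needs no other.

**Lemma 1** *For all orthonormal $v_1,\dots,v_L$ and all $\mu_1,\dots,\mu_L>0$,*

$$\sum_{i\le L}\log\frac{\lambda_i}{\mu_i}\le\sum_{i\le L}\Bigl(\frac{v_i^TAv_i}{\mu_i}-1\Bigr).$$

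**Proof.** Obtain $M$ from $A$ by lowering all eigenvalues above $\lambda_L$ to $\lambda_L$, so that $M\preceq A$ and $M\preceq\lambda_LI$. Extend the $v_i$ to an orthonormal basis, set $\mu_i:=\lambda_L$ for $i>L$, and let $W$ have columns $v_i/\sqrt{\mu_i}$. In $|W^TMW|=|M|/\prod_i\mu_i$, the last $n-L$ factors cancel. Therefore,

$$\sum_{i\le L}\log\frac{\lambda_i}{\mu_i}=\log|W^TMW|\le\sum_{i\le n}\Bigl(\frac{v_i^TMv_i}{\mu_i}-1\Bigr).$$

The terms with $i>L$ are nonpositive, since $M\preceq\lambda_LI$. In the others, use $M\preceq A$. ∎

Apply the lemma to $A(\gamma)$, with $(\mu_i,v_i)$ the $L$ eigenpairs selected at another point $\bar\gamma$. If $z=\rho^{(L)}(\bar\gamma)$, then

$$\sum\nolimits_{i\le L}v_i^TA(\gamma)v_i/\mu_i=\sum\nolimits_{i\le L}\|Xv_i\|^2/\mu_i+z^T\gamma^{-1},$$

which equals $L$ at $\gamma=\bar\gamma$. We obtain

$$\ell(\gamma)\le\ell(\bar\gamma)+z^T\gamma^{-1}-z^T\bar\gamma^{-1},\qquad z=\rho^{(L)}(\bar\gamma).\tag{3}$$

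Both facts on which Seeger (2010) bases convergence can be read off. First, (3) is tight at $\gamma=\bar\gamma$, so $\ell$ is a minimum of affine functions of $\gamma^{-1}$, hence concave in $\gamma^{-1}$. Second, using (3) in both directions, with $\delta=\gamma^{-1}-\bar\gamma^{-1}$,

$$\rho^{(L)}(\gamma)^T\delta\le\ell(\gamma)-\ell(\bar\gamma)\le\rho^{(L)}(\bar\gamma)^T\delta.$$

Suppose that $\lambda_L<\lambda_{L+1}$ at $\bar\gamma\succ0$. As $\gamma\to\bar\gamma$, ordered eigendecompositions of $A(\gamma)$ stay bounded and can accumulate only at those of $A(\bar\gamma)$, all of which give the same $U\Lambda^{-1}U^T$. Thus $\rho^{(L)}$ is continuous at $\bar\gamma$, and the two inequalities yield

$$\nabla_{\gamma^{-1}}\ell(\bar\gamma)=\rho^{(L)}(\bar\gamma).\tag{4}$$

### 3.2. Vanishing Variances

Seeger (2010) works with $\gamma\succ0$ throughout. However, a PCA variance can be zero, and (2) may then return $\gamma_j=0$. To include this case, we set $0/0=0$ and $x/0=\infty$ for $x>0$. We read $z^T\gamma^{-1}$ as $\sum_jz_j/\gamma_j$, and $v^TAv$ as $\|Xv\|^2+\sum_j(Bv)_j^2/\gamma_j$. This form is finite and positive definite on a subspace $E$, and infinite elsewhere. Its eigenpairs are those on $E$, together with the eigenvalue $\infty$ on $E^\perp$.

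If the right hand side of Lemma 1 is finite, then $v_1,\dots,v_L\in E$. In this case, $\lambda_L<\infty$, $M$ is an ordinary matrix, and the proof is unchanged. Hence, (3) holds for all $\gamma,\bar\gamma\succeq0$ with $\ell(\bar\gamma)<\infty$.

## 4. Consequences for the Double Loop Algorithm

### 4.1. Convergence and Loss of Convexity

We now state Seeger's theorem, with the meaning of convergence written out. Let $x^k:=z^k+(Bu^k)^2$ be the estimated second moments of $s$.

**Theorem 1** *In the setting of Section 2, run (2) with $z^k=\rho^{(L)}(\gamma^k)$.*

1. *The values $\phi_L(\gamma^k)$ are nonincreasing and have a finite limit. The sequence $(\gamma^k,x^k)$ is bounded.*
2. *At every accumulation point $(\gamma^*,x^*)$, each positive $\gamma_j^*$ satisfies the fixed point condition*
$$\gamma_j^*\in\operatorname*{argmin}_{a>0}\ x_j^*/a+h_j(a)+d_j(a,\gamma_j^*).\tag{5}$$
*If $\gamma^*\succ0$, $h$ is differentiable at $\gamma^*$, and $\lambda_L<\lambda_{L+1}$ there, then $\nabla\phi_L(\gamma^*)=0$.*
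3. *For every $L<n$, there is a model with Laplace potentials for which $\phi$ is convex, but $\phi_L$ is not.*

The conditions at the end of part 2 ensure that the gradient exists. The original proof assumes more, namely separation of the $L$ smallest eigenvalues at every point of interest.

**Proof.** Let $\Phi_k(u,\gamma)$ be the objective in (2), plus the constant $\ell(\gamma^k)-(z^k)^T(\gamma^k)^{-1}$. By (3), $\Phi_k(u,\gamma)\ge\phi_L(\gamma)$, with equality at $(u^k,\gamma^k)$. Since the inner loop minimizes $\Phi_k$,

$$\phi_L(\gamma^{k+1})\le\Phi_k(u^{k+1},\gamma^{k+1})\le\Phi_k(u^k,\gamma)\qquad\text{for all }\gamma\succeq0.\tag{6}$$

The choice $\gamma=\gamma^k$ gives $\phi_L(\gamma^{k+1})\le\phi_L(\gamma^k)$. In particular, $\ell(\gamma^{k+1})$ is finite, so the argument applies in the next round as well. We check in Section 4.2 that these values are bounded below and that the iterates are bounded, which completes part 1.

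For part 2, we pass to the limit in (6), as is standard for bound minimization (Razaviyayn et al., 2013). Take $\gamma$ to be $\gamma^k$ with its $j$-th entry replaced by $a>0$. Then (6) reads

$$\frac{x_j^k}{\gamma_j^k}+h_j(\gamma_j^k)\le\frac{x_j^k}{a}+h_j(a)+d_j(a,\gamma_j^k)+\bigl[\phi_L(\gamma^k)-\phi_L(\gamma^{k+1})\bigr].$$

The bracket tends to zero by part 1. Along a subsequence converging to $(\gamma^*,x^*)$, lower semicontinuity of $h_j$ gives (5). Under the further conditions, $x^*=\rho^{(L)}(\gamma^*)+(Bu(\gamma^*))^2$ by continuity, and this is $\nabla_{\gamma^{-1}}(\ell+r)$ at $\gamma^*$ by (4). Therefore,

$$\frac{\partial\phi_L}{\partial\gamma_j}(\gamma^*)=h_j'(\gamma_j^*)-\frac{x_j^*}{(\gamma_j^*)^2}.$$

This is the derivative of the function in (5) at its minimum point, so it is zero.

For part 3, we extend the example of Seeger (2010) to general $L$ and $n$, and evaluate it at three points. Let $X=B=I$, $y=0$ and $\tau_j=1$. Then $r=0$, and $\phi=\sum_j[\log(1+1/\gamma_j)+\gamma_j]$ is convex. In $\phi_L$, the logarithm is kept for the $L$ largest $\gamma_j$ only. Fix $L-1$ of the entries $\gamma_3,\dots,\gamma_n$ at $3$, and the others at $1$. Up to a common additive constant, $\phi_L$ equals $\log(4/3)$ at $(\gamma_1,\gamma_2)=(1,3)$ and $(3,1)$, but takes the larger value $\log(3/2)$ at their midpoint $(2,2)$. ∎

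The same example shows why Section 3.2 is needed. For $n=2$, $L=1$ and $\gamma^0=(3,1)$, we have $z^0_2=0$ and $u^1=0$, so that $\gamma_2^1=0$ after a single round.

### 4.2. Boundedness of the Iterates

Compactness is a hypothesis in Zangwill's theory, and is not discussed by Seeger (2010). Here, we derive the bounds claimed in part 1 from integrability of the posterior. Of the proof above, we use only $\phi_L(\gamma^k)\le\phi_L(\gamma^0)$.

Let $\hat\gamma^k:=\max(\gamma^k,\gamma^0)\succ0$, componentwise. Passing from $\gamma^k$ to $\hat\gamma^k$ increases neither $r$ nor, by (3), $\ell$. It increases $h$ by at most $h(\gamma^0)$. Since $A(\hat\gamma^k)\preceq A(\gamma^0)$,

$$\phi(\hat\gamma^k)\le\phi_L(\gamma^k)+h(\gamma^0)+(n-L)\log\|A(\gamma^0)\|.$$

Integrating (1) gives $\phi\ge-2\log\kappa$, so $\phi_L(\gamma^k)$ is bounded below.

The same inequality bounds $\phi(\hat\gamma^k)$ above. By (1), the Gaussians $Q(u|y;\hat\gamma^k)$ lie below a fixed multiple of $P(u|y)$, so they all give mass at least $1/2$ to one fixed ball. Their variances in all directions are therefore uniformly bounded: $A(\gamma^k)\succeq A(\hat\gamma^k)\succeq\varepsilon I$ for some $\varepsilon>0$. This bounds $z^k$. It also bounds $u^k$, because $R(u^k,\gamma^k)\le R(0,\gamma^k)$ implies $\varepsilon\|u^k\|^2\le2w^Tu^k$. Hence, $x^k$ is bounded.

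Finally, fix $j$. By (2), $\gamma_j^{k+1}$ minimizes $\xi_k/a+h_j(a)+d_j(a,\gamma_j^k)$, where $\xi_k:=z_j^k+(Bu^{k+1})_j^2$. Choose $C>\sup_k\xi_k$, and let $-1/(2a_0)<0$ be a subgradient of $g_j$ at $C$. For $a\ge a_0$, the concave function $x\mapsto-x/a-2g_j(x)$ is nondecreasing on $[0,C]$. Thus,

$$C/a+h_j(a)=\sup_{x\ge C}\,\bigl(-(x-C)/a-2g_j(x)\bigr),$$

which is nondecreasing in $a\ge a_0$. As $\xi_k<C$, the function $\xi_k/a+h_j(a)$ is strictly increasing on this range, wherever it is finite. Moreover, $d_j(a,\gamma_j^k)$ is nondecreasing for $a\ge\gamma_j^k$. It follows that $\gamma_j^{k+1}\le\max(a_0,\gamma_j^k)$, so $\gamma_j^k\le\max(a_0,\gamma_j^0)$ for all $k$.

## 5. Discussion

The double loop algorithm converges with PCA variances for the same reason as with exact ones. Both variants minimize bounds derived from $\log|G|\le\operatorname{tr}G-n$, and capping the spectrum makes the discarded directions drop out. Beyond the spectral theorem, no result about eigenvalues is used. Ties play no role for descent, boundedness or the fixed point condition. As in the original result, we do not assert that there is only one accumulation point.

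Lemma 1 accepts arbitrary orthonormal vectors, so Ritz pairs from the Lanczos algorithm also give a valid upper bound on $\ell$. However, this bound need not touch $\ell$ at the current iterate, and descent does not follow. Like Seeger's theorem, ours makes no claim for Lanczos variances.
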